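# A Sharp Threshold for the Number of Compression Rounds in Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The NEOLITHIC algorithm of Huang, Chen, Yin and Yuan is optimal, up to a logarithm, for smooth non-convex distributed learning with $\delta$-contractive compression. Each of its iterations contains an inner loop of about $\delta^{-1}\ln\Lambda$ gradient queries and compression rounds, where $\Lambda=\delta\sigma^2/\epsilon^2$. We determine how far this loop can be shortened.

We consider all methods whose workers pass their gradients through a common linear filter, with $R$ rounds per iteration and $m$ buffers carried between iterations. The server is arbitrary, and so is the use of earlier messages. There is a sharp threshold at $R^\star=\ln\Lambda/\ln\frac1{1-\delta}$. At $R^\star$, the optimal compression term exceeds the known lower bound by a factor $\Theta(\ln\Lambda)$. At $(1-\kappa)R^\star$, for any fixed $\kappa>0$, the factor is $\Theta(\ln^2\Lambda)$ even with unlimited memory. With $m$ buffers it is $\tilde\Theta(\Lambda^{\kappa/(2m)})$ for contractive compressors and $\tilde\Theta(\Lambda^{\kappa/(2m+1)})$ for unbiased ones. The lower bounds hold with identical data and a lossless downlink. The upper bounds allow heterogeneous data and bidirectional compression.

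## 1 Introduction

Compression makes the messages of distributed training cheaper, but more of them are needed. Huang et al. [1] quantified this cost. To reach $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$, a zero-respecting algorithm with $n$ workers needs on the order of

$$T=\frac{\Delta L}{\epsilon^2}\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{r}{\delta}\Big) \tag{1}$$

rounds, with $r=1$. We call $r$ the *overhead* of a complexity bound.

Their algorithm NEOLITHIC has logarithmic overhead. In each iteration, a worker averages $R$ stochastic gradients, adds its error buffer, and transmits the result by $R$ rounds of residual compression. The theory takes $R\approx\delta^{-1}\ln\Lambda$. The experiments in [1] use $R$ between 2 and 5, and test accuracy falls as $R$ grows. Later methods [7, 8] dispense with the inner loop, but their guarantees have overhead polynomial in $\Lambda$. This raises a question:

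*Can a better inner loop, more memory, or a more powerful server retain the rate of NEOLITHIC with fewer rounds per iteration?*

For workers that process their gradients with a common linear filter, we show that no fixed fraction of the $R^\star$ rounds can be saved. We also determine the cost of every shorter loop, up to one logarithm.

**Table 1.** Overheads in (1). Here $\kappa=(1-R/R^\star)_+$, and $p=2m$ for contractive and $p=2m+1$ for unbiased compressors. Earlier upper bounds are specialized to identical data, without initialization terms; see [8, Table 1].

| | Result | $R$ | $m$ | Overhead $r$ |
|---|---|---|---|---|
| Lower bound | Huang et al. [1] | any | any | $\Omega(1)$ |
| | **Theorem 1** | any | any | $\Omega(\ln\Lambda+\kappa^2\ln^2\Lambda)$ |
| | **Theorem 2** | any | fixed | $\Omega(\Lambda^{\kappa/p})$ |
| Upper bound | Error feedback [6] | 1 | 1 | $O(\Lambda^{1/2})$ |
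| | EControl [8] | 1 | 1 | $O(\delta^{-3/2}\Lambda^{1/2})$ |
| | EF21-SGD2M [7] | 1 | 2 | $O(\Lambda^{1/3})$ |
| | NEOLITHIC [1] | $\approx R^\star$ | 1 | $O(\ln\Lambda)$ |
| | **Theorem 3** | any | any | $O(m^2(1+\delta R)\Lambda^{\kappa/p})$ |

### 1.1 Main Results

- We locate the critical loop length $R^\star$, including its leading constant. If the loop is shorter by a fixed fraction, no number of buffers recovers the overhead of NEOLITHIC.

- For fixed $m$ and every $R\le R^\star$, we determine the optimal overhead up to a factor $O(1+\delta R)$. In particular, a loop of at most $1/\delta$ rounds gains only a constant factor over a single round.

- Gradient averaging followed by residual compression, the inner loop of [1], attains the optimal exponent at every length. To use more buffers, only the outer recursion has to change.

- Contractive and unbiased compressors have the same complexity at $R^\star$, as found in [1]. Below $R^\star$, with fixed memory, their exponents differ.

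### 1.2 Related Works

**Error compensation.** Error feedback was introduced in [3] and analyzed in [4, 5, 6]. EF21 [21] and its stochastic variants [7, 8] avoid bounds on gradient dissimilarity. Fatkhullin et al. [7] prove that an idealized EF21-SGD needs large batches. Berg Thomsen et al. [9] give tight rates for particular error-feedback methods on strongly convex problems. These negative results concern individual algorithms.

**Lower bounds in optimization.** The closest results are [1] and its extension [2], whose bounds do not involve $R$. Tyurin [13] proves limits on downlink sparsification with identical data. We use the chain functions and random rotations of [11, 12], with a different gate. Compactly supported gates also appear in [15]. Lower bounds for methods with stationary coefficients go back to [14].

**Feedback in signal processing and control.** Higher-order error feedback is the noise shaping of sigma-delta modulation [16, 17]. Residual compression over a Gaussian channel is essentially the scheme of [18]. Our proof builds on the link between feedback capacity and Bode's integral [19], of which we need a finite-horizon, multi-channel form. Periodic controllers are known to outperform time-invariant ones in some robustness problems [20].

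## 2 Problem Setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$, starting from $0$. The letters $c,C$ denote positive absolute constants, and $c_m,C_m$ may depend on $m$.

**Function class.** Each $f_i$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and $\frac1n\sum_i\|\nabla f_i(0)\|^2\le2\Delta L$. The last condition is automatic for identical $f_i$. We assume no bound on dissimilarity away from $0$.

**Gradient oracle class.** Worker $i$ receives unbiased estimates of $\nabla f_i$ with variance at most $\sigma^2$. The randomness is independent across workers and calls.

**Compressor class.** Fix $\delta\in(0,\frac12]$ and $\omega=1/\delta-1$. A compressor is *contractive* if $\mathbb E\|C(u)-u\|^2\le(1-\delta)\|u\|^2$ for all $u$. It is *unbiased* if $\mathbb EC(u)=u$ and $\mathbb E\|C(u)-u\|^2\le\omega\|u\|^2$ for all $u$. As in [1], workers may share randomness within a round. We also allow a different member of the class in each round. The analysis of NEOLITHIC is valid in this setting.

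**Algorithm class.** We restrict how a message depends on the sender's own gradients.

**Definition 1 (Algorithm class).** An iteration of a method in $\mathcal A(R,m)$ consists of $R$ query steps and $R$ message steps in a fixed order. At a query step, the server picks a point and all workers call their oracles there. Let $g_i^{(k)}\in(\mathbb R^d)^R$ collect the answers of worker $i$ in iteration $k$. Fixed real matrices, common to all workers, define

$$s_i^{(k+1)}=A_1s_i^{(k)}+A_2g_i^{(k)},\qquad y_i^{(k)}=A_3s_i^{(k)}+A_4g_i^{(k)},\qquad s_i^{(0)}=0\in(\mathbb R^d)^m. \tag{2}$$

Row $j$ of $A_4$ involves only queries that precede message step $j$. At that step, worker $i$ sends

$$C_i\big(y_i^{(k,j)}-\mathrm{ref}_i^{(k,j)}\big).$$

The reference vectors $\mathrm{ref}_i^{(k,j)}$, the query points and the output are arbitrary randomized functions of all earlier messages.

The matrices may depend on all problem parameters, and no stability is assumed. Quantities computed from messages alone do not count toward $m$.

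For example, NEOLITHIC compresses the running sum of its averaged gradients minus the sum of its earlier messages, so it lies in $\mathcal A(R,1)$. With constant parameters and zero initialization, MEM-SGD [4], Double-Squeeze [5], EF21-SGDM [7] and EControl lie in $\mathcal A(1,1)$, and EF21-SGD2M lies in $\mathcal A(1,2)$. Also $\mathcal A(1,m)\subseteq\mathcal A(R,m)$.

## 3 Lower Bounds

Let $T(R,m)$ be the least $T$ such that, in every dimension, some method in $\mathcal A(R,m)$ achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on all instances with $T$ queries and $T$ messages per worker. Put

$$\Lambda=\frac{\delta\sigma^2}{\epsilon^2},\qquad R^\star=\frac{\ln\Lambda}{\ln\frac1{1-\delta}},\qquad \kappa=\Big(1-\frac R{R^\star}\Big)_+,\qquad\theta=(1-\delta)^R.$$

We assume $\Lambda>1$, so that $\Lambda^\kappa=\max\{1,\theta\Lambda\}$. Let $p=2m$ for contractive and $p=2m+1$ for unbiased compressors.

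### 3.1 Unlimited Memory

**Theorem 1 (Any number of buffers).** Suppose $\Lambda\ge C$ and $\Delta L/\epsilon^2\ge C\delta^{-2}\ln^5(n\Lambda/\delta)$. For both compressor classes and all $R,m\ge1$ (proof in Appendix A.5),

$$T(R,m)\ge c\,\frac{\Delta L}{\epsilon^2}\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\ln\Lambda+\kappa^2\ln^2\Lambda}{\delta}\Big).$$

### 3.2 Bounded Memory

**Theorem 2 ($m$ buffers).** Suppose $\Lambda\ge C$ and $\Delta L/\epsilon^2\ge C_m\delta^{-2}\sqrt\Lambda\,\ln^4(n\Lambda/\delta)$. For all $R\ge1$ (proof in Appendix A.6),

$$T(R,m)\ge c_m\frac{\Delta L}{\epsilon^2}\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\Lambda^{\kappa/p}}{\delta}\Big).$$

The hypotheses of both theorems hold for all sufficiently small $\epsilon$. The hard instances have identical $f_i$ and additive Gaussian gradient noise.

**Consistency with previous works.** For $R=m=1$ and contractive compressors, Theorem 2 gives the term $\Delta L\sigma/(\sqrt\delta\epsilon^3)$ in the upper bound for error feedback [6].

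**Why the loop length matters.** A suitable compressor lets through about $\frac12\ln(1/\theta)$ nats per coordinate and iteration. An aperiodic encoder can devote several iterations' capacity to one gradient average. A periodic encoder cannot: if the server can recover one linear statistic of the gradients accurately, it can also recover all its shifts by whole iterations. These shifts compete for the same capacity. Lemma 4 makes this precise.

## 4 A Nearly Optimal Algorithm for Every Loop Length

### 4.1 The Inner Loop

We keep the module $\mathrm{FCC}$ of [1]. On input $u$, it sends $R$ messages, each the compression of $u$ minus the sum of the preceding messages, and returns their sum. An unbiased compressor is first multiplied by $\delta$, which makes it contractive. By induction,

$$\mathbb E\|u-\mathrm{FCC}(u)\|^2\le\theta\|u\|^2,\qquad\text{and}\quad\mathbb E[u-\mathrm{FCC}(u)]=\theta u\ \text{ in the unbiased case.} \tag{3}$$

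### 4.2 The Outer Recursion

Let $z$ denote the delay by one iteration, with all sequences zero before iteration $0$. For a parameter $B$, define

$$\alpha=1-\theta,\qquad\eta=\frac\alpha{16m},\qquad\mu_a=\frac a{1-(1-a)z},\qquad q=1-z\mu_\eta=\frac{1-z}{1-(1-\eta)z},$$

$$H=1-(1-z)q^m=z\Big(1+\eta\sum_{j=1}^mq^j\Big),\qquad M=\mu_{m/B}^m\,\mu_{1/B}.$$

**Algorithm 1.** Start from $x_0=\hat x_0=0$. For $k=0,\dots,N-1$:

1. Worker $i$ averages $R$ stochastic gradients at $x_k$ to obtain $\hat g_{i,k}$.
2. It forms $u_{i,k}=(q\hat g_i+He_i)_k$, sends $c_{i,k}=\mathrm{FCC}(u_{i,k})$, and sets $e_{i,k}=u_{i,k}-c_{i,k}$.
3. The server forms $\bar c=\frac1n\sum_ic_i$ and $y_k=(Mq^{-1}\bar c)_k$, and sets $\hat x_{k+1}=\hat x_k-\gamma y_k$.
4. It broadcasts $\mathrm{FCC}(\hat x_{k+1}-x_k)$, which everyone adds to $x_k$ to obtain $x_{k+1}$.

Output $\hat x_k$ for a uniformly random $k<N$.

Step 2 is noise shaping as in [16, 17], and step 4 is EF21-P [10]. Eliminating $e_i$ gives

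$$u_i=\frac{(1-(1-\eta)z)^{m-1}}{(1-z)^m}\,\hat g_i-\frac H{1-H}\,c_i.$$

The first filter has a realization with $m$ states. The second uses only earlier messages. Hence Algorithm 1 belongs to $\mathcal A(R,m)$.

**Theorem 3 (Bidirectional compression).** Let $\epsilon^2\le\Delta L$ and $R,m\ge1$. With suitable $B,\gamma,N$, Algorithm 1 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ with (proof in Appendix B)

$$T=NR\le C\,\frac{\Delta L}{\epsilon^2}\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{m^2(1+\delta R)\Lambda^{\kappa/p}}{\delta}\Big).$$

**Corollary 1 (Sharp threshold).** Fix $\kappa_0>0$ and assume the hypotheses of Theorem 1. Up to constants depending on $\kappa_0$, the quantity $\min_mT(R,m)$ equals (1) with

$$r=\begin{cases}\ln^2\Lambda,&1\le R\le(1-\kappa_0)R^\star,\\ \ln\Lambda,&R^\star\le R\le2R^\star.\end{cases}$$

*Proof.* Theorem 1 gives both lower bounds. In the first range, apply Theorem 3 with loop length $1$ and $m=\lceil\ln\Lambda\rceil$. In the second, apply it with $m=1$. ∎

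**Transient complexity.** Fix $\delta,\sigma,\Delta,L$ and let $n\to\infty$, with $R$ chosen so that $\theta\asymp n^{-a}$. The two terms of (1) balance when $\Lambda\asymp nr$, that is, at $T\asymp nr^2$. For fixed $m$ and $0\le a<1$, linear speedup therefore begins at

$$T=\tilde\Theta\big(n^{1+2(1-a)/(p-1)}\big).$$

With one buffer and contractive compressors this is $n^{3-2a}$. It joins the $n^3$ of MEM-SGD and the $n$ of NEOLITHIC in [1, Table 1]. With unlimited memory, the transient complexity is $n\ln^4n$ for $a<1$ and $n\ln^2n$ for $a>1$.

## 5 Conclusion

Within $\mathcal A(R,m)$, logarithmic overhead requires $(1-o(1))R^\star$ rounds per iteration, and $\lceil R^\star\rceil$ rounds suffice. For fixed memory, a factor $1+\delta R$ remains between our bounds.

The lower bounds use high dimension and compressors that vary between rounds. They do not cover nonlinear processing of local gradients, worker-specific filters, or worker-specific query points.

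## Appendix A. Lower Bounds

Rescale the objective so that $\sigma^2=2$. Then $\epsilon^2=2\delta/\Lambda$. Number the steps $t=0,1,\dots$, with $2R$ steps per iteration. By (2), $y_i=\Theta g_i$ for a scalar matrix $\Theta$ whose rows are message steps and whose columns are query steps. It is causal and invariant under shifts by $2R$ steps.

### A.1 A Locally Gated Chain

Let $c_1=10^{-3}$. Fix two smooth functions with values in $[0,1]$:

- $\chi$ equals $1$ on $[0,\frac18]$ and $0$ on $[\frac15,\infty)$, with $|\chi'|\le20$.
- $\psi$ equals $0$ on $(-\infty,c_1/8]$ and $1$ on $[\frac12,\infty)$, with $0\le\psi'\le3$ and $\psi(t)\ge t-c_1/4$ for $t\le\frac12$.

Let $\Psi(t)=\int_0^t\psi$. For orthonormal $U_1,\dots,U_K\in\mathbb R^d$, write $[x]_j=\langle U_j,x\rangle$. For $0\le k\le K$, set

$$\mathrm{res}_k(x)=x-\sum_{j\le k}\psi([x]_j)U_j,\qquad\mathcal T_k(x)=\chi(\|\mathrm{res}_k(x)\|)\,[x]_{j(x)}.$$

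Here $j(x)$ is the first $j\le k$ with $[x]_j<\frac12$, and $\mathcal T_k(x)=0$ if there is none. Define

$$h_k(x)=\tfrac12\|x\|^2-\chi\Big(\frac{\|x\|}{64\sqrt K}\Big)\sum_{j\le k}\Psi([x]_j)-c_1\mathcal T_k(x).$$

Let $\mathcal S_k$ be the closed ball of radius $\frac14$ around $U_1+\dots+U_k$, and let

$$\mathcal H_k=\{x:\|x\|\le64\sqrt K,\ [x]_j\ge c_1/8\text{ for some }j>k\}.$$

Note that $\mathcal S_{k+1}\cup\mathcal H_{k+1}\subseteq\mathcal H_k$.

**Lemma 1.**

1. $h_K$ is $L_0$-smooth for an absolute constant $L_0$, and $h_K(0)-\inf h_K\le K$.
2. $\|\nabla h_K\|\ge c_1/2$ outside $\mathcal H_{K-1}$.
3. For $l\ge k$, $\nabla h_l=\nabla h_k$ outside $\mathcal S_k\cup\mathcal H_k$.
4. $\|\nabla h_k-\nabla h_{k-1}\|\le6$ everywhere.

*Proof.* On the open set $\{\|\mathrm{res}_k\|<\frac14\}$, no $[x]_j$ with $j\le k$ equals $\frac12$. So $j(x)$ is locally constant there, and $|[x]_{j(x)}|\le\frac12$. The Jacobian of $\mathrm{res}_k$ has norm at most $2$ and is Lipschitz with constant $\max|\psi''|$. Thus $\mathcal T_k$ is smooth, $\|\nabla\mathcal T_k\|\le21$, and its Hessian is bounded by an absolute constant.

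The sum $\sum_j\Psi([x]_j)$ is at most $\sqrt K\|x\|$. Its gradient has norm at most $\sqrt K$ and its Hessian has norm at most $3$. The middle term of $h_K$ therefore has gradient norm at most $5\sqrt K$ and a bounded Hessian. Also $h_K(0)=0$ and $h_K\ge\sum_j(\frac12[x]_j^2-|[x]_j|)-c_1\ge-K$. This proves 1.

For 2, if $\|x\|\ge8\sqrt K$, then $\mathcal T_K$ vanishes near $x$ and $\|\nabla h_K\|\ge3\sqrt K$. Otherwise $\nabla h_K=\mathrm{res}_K-c_1\nabla\mathcal T_K$, which has norm at least $\frac1{16}$ when $\|\mathrm{res}_K\|\ge\frac18$. In the remaining case, $j=j(x)$ exists because $x\notin\mathcal H_{K-1}$, and

$$\langle\nabla h_K,U_j\rangle=[x]_j-\psi([x]_j)-c_1\le-c_1/2.$$

For 3, both functions equal $\frac12\|x\|^2$ when $\|x\|>64\sqrt K$. Elsewhere outside $\mathcal H_k$, their sums and residuals agree. Then $\mathcal T_l\ne\mathcal T_k$ requires $\|\mathrm{res}_k\|<\frac15$ and $[x]_1,\dots,[x]_k\ge\frac12$, which forces $x\in\mathcal S_k$. So the functions agree on the open complement of $\mathcal S_k\cup\mathcal H_k$.

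For 4, the difference has norm at most $1+4+42c_1$. ∎

### A.2 Oracles and Compressors

Fix $\nu\in(0,\frac18]$ and put $\pi=1/((1-4\nu)\omega)$, so that $1/\omega\le\pi\le4\delta$. Let $\xi$ be an i.i.d. standard normal sequence indexed by query steps. For message steps $t$, define recursively

$$V_t=\mathrm{Var}\big((\Theta\xi)_t\mid Y'_{<t}\big),\qquad Y'_t=(\Theta\xi)_t+w'_t,$$

where $w'_t\sim\mathcal N(0,V_t/\pi)$ is fresh noise. By induction the posterior covariance of $\xi$ is positive definite. Hence $V_t=0$ only if row $t$ of $\Theta$ vanishes. Such rows carry nothing, and we use the convention $0/0=0$ for them.

**Lemma 2.** (a) $V_{t+2R}\ge V_t$.

(b) Let $I$ be an interval of steps, let $\Theta_I$ be the corresponding submatrix, and let $\pi_t\ge\pi$. With the product taken over message steps,

$$\det\big(\mathbb I+\Theta_I^\top\mathrm{diag}(\pi_t/V_t)\,\Theta_I\big)\le\prod_{t\in I}(1+\pi_t).$$

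*Proof.* (a) Use induction on $t$. Conditioning also on the entries of $\xi$ in iteration $0$ can only decrease $V_{t+2R}$. What remains is a shifted copy of the model, whose earlier noise variances are at least the original ones.

(b) Condition on the entries of $\xi$ before $I$, and observe $(\Theta\xi)_t$, $t\in I$, with noise variances $V_t/\pi_t$. Successive conditioning factors the determinant as $\prod_t(1+\pi_t\tilde V_t/V_t)$, where $\tilde V_t$ is the prediction variance of $(\Theta\xi)_t$. The sequence $Y'_{<t}$ can be generated from the conditioning data by adding independent noise. Hence $\tilde V_t\le V_t$. ∎

The *lift* of a scalar Gaussian process consists of $d$ independent copies, divided by $\sqrt d$. Our instances live on $\mathbb R^d\times\mathbb R^d$, with points $u=(u^{\rm I},u^{\rm II})$. All workers have the same objective, which depends only on the first half. We use the following independent lifts.

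- Each oracle adds its own lift of $\xi$ to each half. The total variance is $2$.
- Each worker has its own lift $w'_i$ of $w'$.
- All workers share a lift of $w$, which has independent entries $w_t\sim\mathcal N(0,\nu\omega V_t)$.
- All workers share a lift of a centered Gaussian process $v$ satisfying
$$\mathrm{Var}(v_t)\le\nu\omega\delta V_t. \tag{4}$$

The process $v$ is drawn in advance as part of the instance. It is zero except in the contractive case of Theorem 2.

Let $\lambda=1$ in the unbiased case and $\lambda=\delta$ in the contractive case. Define

$$C_{i,t}(u)=\begin{cases}\lambda\big(u+(w_t+v_t,\ w'_{i,t})\big)&\text{if }\|u^{\rm II}\|^2\ge(1-\nu)V_t\text{ and }\|v_t\|^2\le2\nu\omega\delta V_t,\\ u&\text{otherwise.}\end{cases}$$

In the first branch,

$$\mathbb E\|w_t\|^2+\mathbb E\|w'_{i,t}\|^2+\|v_t\|^2/\delta\le(1-\nu)\omega V_t\le\omega\|u^{\rm II}\|^2.$$

This verifies the unbiased case. In the contractive case, convexity gives $\|(1-\delta)u^{\rm I}-\delta v_t\|^2\le(1-\delta)\|u^{\rm I}\|^2+\delta\|v_t\|^2$. Therefore

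$$\mathbb E\|C_{i,t}(u)-u\|^2\le(1-\delta)\|u^{\rm I}\|^2+\big((1-\delta)^2+\delta^2\omega\big)\|u^{\rm II}\|^2=(1-\delta)\|u\|^2.$$

Consider the *ideal run*, which always takes the first branch. Knowing the references, the server learns from a message exactly $(\Theta g_i)_t$ plus the added noise. Given all earlier messages and the server's seed, $u^{\rm II}$ is thus Gaussian with covariance $V_t\mathbb I/d$, whatever the reference. By Anderson's inequality,

$$\mathbb P\big(\|u^{\rm II}\|^2<(1-\nu)V_t\big)\le\mathbb P\big(\chi^2_d<(1-\nu)d\big).$$

The condition on $v_t$ fails with probability at most $\mathbb P(\chi_d^2>2d)$. So the real and ideal runs agree with probability $1-o(1)$ as $d\to\infty$, uniformly over methods.

In the ideal run, the average of the first-half observations is

$$Y=\Theta\nabla f(x)+Z,\qquad Z=\Theta\bar\xi+w+v,$$

where $x$ is the sequence of queries and $\bar\xi$ is the average oracle noise. The deviations $\xi_i-\bar\xi$ and all second halves are independent of $Z$ and $f$. We give them to the server as part of its seed. It then observes only $Y$.

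### A.3 From Masking to a Lower Bound

We also write $Z$ for the underlying scalar process, in which $\bar\xi$ has variance $1/n$. Call it *$(D,t_*,\tau^2)$-masking* if

$$\tau^2\,\|(\Theta^\top\ell)_I\|^2\le\mathrm{Var}\langle\ell,Z\rangle \tag{5}$$

for every interval $I$ of $D$ steps starting at or after $t_*$, and every $\ell$ supported on messages sent by the end of $I$.

**Lemma 3.** There is an absolute constant $C_0$ with the following property. Suppose $Z$ is $(D,t_*,\tau^2)$-masking, $\tau^2\ge C_0\epsilon^2D$, and $\Delta L/\epsilon^2\ge C_0(t_*+1)$. Then, for large $d$, the method needs $T\ge cD\Delta L/\epsilon^2$.

*Proof.* (Step 1: the objective.) Put $g_0=4\epsilon/c_1$ and $K=\lfloor\Delta L/(L_0g_0^2)\rfloor$. Draw $U_1,\dots,U_K$ uniformly, and let

$$f^{[k]}(x)=\frac{L_0g_0^2}L\,h_k\Big(\frac{Lx^{\rm I}}{L_0g_0}\Big).$$

Rescale $\mathcal S_k$ and $\mathcal H_k$ accordingly. By Lemma 1, $f=f^{[K]}$ is in the function class, and $\|\nabla f\|\ge2\epsilon$ outside $\mathcal H_{K-1}$. For large $C_0$ we have $t_*+1\le K/4$. Suppose $T\le DK/8$, and regard the output as a query at step $2T$.

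Let $\mathbb P_k$ be the law of the ideal run on $f^{[k]}$. Let $t_k$ be the first step at which a query lies in $\mathcal S_k\cup\mathcal H_k$, or $\infty$ if there is none. Under $\mathbb P_k$, the queries are independent of $U_{>k}$ given $U_{\le k}$. The spherical cap bound gives

$$\mathbb P_k(\text{a query lies in }\mathcal H_k)=o(1),\qquad\mathbb P_{k-1}(\text{a query lies in }\mathcal S_k)\le(T+1)e^{-(d-K)/8}. \tag{6}$$

For the second estimate, $x\in\mathcal S_k$ forces $U_k$ to have correlation at least $\frac12$ with a direction determined by $x$ and $U_{<k}$.

By Lemma 1(3), coupled runs on $f^{[k]}$ and $f^{[K]}$ make the same queries through step $t_k$. So under $\mathbb P_K$, with probability $1-o(1)$, the query at every finite $t_k$ lies in $\mathcal S_k\setminus\mathcal H_k$. The finite $t_k$ are then strictly increasing.

(Step 2: one link.) Let $E_k$ be the event that $t_*\le t_{k-1}<\infty$, that $t_k\le t_{k-1}+D$, and that the query at $t_k$ lies in $\mathcal S_k$. The coupling gives $\mathbb P_K(E_k)=\mathbb P_k(E_k)$.

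Stop at $\hat t=t_{k-1}$ if $t_{k-1}<t_*$, and at $\hat t=\min\{t_{k-1}+D,2T\}$ otherwise. The frame $U$, the seed and $Y_{<\hat t}$ determine $E_k$. Let $\mathsf L$ be the Cholesky factor of the covariance of $Z$, omitting zero rows. Let $a_t=\nabla f^{[k]}(x_t)-\nabla f^{[k-1]}(x_t)$. The chain rule for the stopped laws gives

$$\mathrm{KL}(\mathbb P_k\|\mathbb P_{k-1})=\frac d2\,\mathbb E_k\sum_{t<\hat t}\|(\mathsf L^{-1}\Theta a)_t\|^2.$$

In each coordinate, the sum equals $\sup_\ell\langle\ell,\Theta a\rangle^2/\mathrm{Var}\langle\ell,Z\rangle$, over $\ell$ supported before $\hat t$. By Lemma 1, $a_t=0$ before $t_{k-1}$, and $\|a_t\|\le6g_0$ always. Thus (5) bounds the divergence by $18dDg_0^2/\tau^2$.

Now use $\mathbb P(E)\ln(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$ and (6). For large $C_0$,

$$\mathbb P_K(E_k)\le144Dg_0^2/\tau^2+o(1)\le\tfrac18.$$

(Step 3: counting.) Suppose $t_{K-1}<\infty$ and the event of Step 1 holds. Among $k=1,\dots,K-1$, at most $t_*$ have $t_{k-1}<t_*$, and at most $2T/D\le K/4$ have $t_k-t_{k-1}>D$. So at least $K/2$ of the events $E_k$ occur. By Markov's inequality, $\mathbb P_K(t_{K-1}<\infty)\le\frac14+o(1)$.

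For large $d$, the real output therefore avoids $\mathcal H_{K-1}$ with probability at least $\frac12$, and $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$. Some fixed choice of $U$ and $v$ does at least as well. ∎

### A.4 An Entropy Inequality for Periodic Filters

Put $\Gamma=1+\delta R$, $\nu=1/(8\Gamma)$ and $\rho=R\ln(1+\pi)$. Since $1+\pi\le(1+8\nu\delta)/(1-\delta)$,

$$\delta R\le\rho\le\min\{4\delta R,\ \ln(1/\theta)+1\}.$$

Consequently

$$\mu:=\rho(1+2/\Gamma)\le\min\{12\delta R,\ \ln(1/\theta)+9\}. \tag{7}$$

Fix an integer $B\ge2$ and a number $\varepsilon_0\in(0,1/n]$. Choose an integer $J\ge B$ with

$$e^{-2J/B}J^{R+1}\le\varepsilon_0(\delta/\Gamma)^R. \tag{8}$$

Set $J_0=\lceil2\Gamma\rceil J$, $t_*=2R(J_0+J)$ and $D=RB$.

Group steps by iteration, so that $\Theta$ becomes the $R\times R$ power series

$$\Theta(z)=A_4+zA_3(\mathbb I-zA_1)^{-1}A_2.$$

Let $V_j^*$ be the value of $V_t$ at message $j$ of iteration $J_0$, and put $G=\mathrm{diag}(\pi/V_j^*)^{1/2}\Theta$.

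For a power series $X$, let $[X]_J$ keep the terms of degree less than $J$. Let $\|X\|$ be the $\ell^2$ norm of its coefficients, and $|X|$ its pointwise Euclidean norm. The symbol $\oint$ denotes the average over $|z|=e^{-1/B}$.

**Lemma 4.** Let $W\ne0$ be an $\mathbb R^R$-valued polynomial of degree less than $J$, and let $X=[G^\top W]_J$. Put $A=|W|^2+\varepsilon_0(\|X\|^2+\|W\|^2)$. Then

$$\oint\ln\big(1+|X|^2/A\big)\le\mu.$$

If one row of $G$ is first multiplied by $\sqrt{2/\pi}$, the same holds with $\mu+4$.

*Proof.* Let $\rho_1=\rho$ in the first case and $\rho_1=\rho+\ln3$ in the second. Consider

$$Y_k=\sum_{l\le k}G_l\,\xi_{k-l}+\zeta_k,$$

with independent standard normal $\xi_k,\zeta_k\in\mathbb R^R$. Let $\Sigma_k=\mathrm{Cov}(Y_k\mid Y_{<k})\succeq\mathbb I$. Conditioning on $\xi_0$ shows that $\Sigma_k$ is nondecreasing.

Both parts of Lemma 2 give $\sum_{k<J_0}\ln\det\Sigma_k\le J_0\rho_1$. In the second case, we take $\pi_t=2$ on the amplified row. Hence $\Sigma=\Sigma_{J-1}$ satisfies

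$$\ln\det\Sigma\le\frac{J_0\rho_1}{J_0-J}\le\rho_1(1+1/\Gamma).$$

Write the innovation at time $J-1$ as $\sum_{l<J}N_lY_{J-1-l}$, with $N_0=\mathbb I$. Put $F=[NG]_J$. Then $\Sigma=\sum_l(N_lN_l^\top+F_lF_l^\top)$. So $S=NN^*+FF^*$ satisfies $\oint S\preceq\Sigma$, and $S\preceq J\Sigma$ on $|z|=1$.

Let $\varphi=\det N$ and $P=\mathrm{adj}(N)F$. Wherever $N$ is invertible, $\det S=|\varphi|^2\det(\mathbb I+N^{-1}FF^*N^{-*})$. By continuity, at every point

$$|\varphi|^2+\|P\|_{\rm op}^2\le\det S. \tag{9}$$

Since $\varphi G\equiv P\pmod{z^J}$, the polynomial $E=\varphi X-P^\top W$ is divisible by $z^J$. On the unit circle, (9) gives

$$|E|^2\le J^{R+1}\det\Sigma\,\big(\|X\|^2+\|W\|^2\big).$$

Let $\beta=\delta/\Gamma$. The maximum principle for $E/z^J$ and (8) give, on $|z|=e^{-1/B}$,

$$|E|^2\le\det(\beta\Sigma)\,\varepsilon_0\big(\|X\|^2+\|W\|^2\big).$$

By Cauchy–Schwarz, $|\varphi X|^2\le(\|P\|_{\rm op}^2+\det(\beta\Sigma))A$ on this circle. With (9),

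$$|\varphi|^2\big(1+|X|^2/A\big)\le\det S+\det(\beta\Sigma)\le\det(S+\beta\Sigma).$$

Take logarithms and average. Jensen's formula and $\varphi(0)=1$ give $\oint\ln|\varphi|\ge0$. By concavity of $\ln\det$, the right side contributes at most $\ln\det\Sigma+R\beta\le\rho_1(1+2/\Gamma)$. ∎

**Lemma 5.** Let $X$ be a vector polynomial. Suppose $|X|^2\le Ae^\phi$ almost everywhere on $|z|=e^{-1/B}$, where $\phi\ge0$ and $\oint\phi\le\mu'$ for some $\mu'>0$. Then

$$\|[X]_B\|^2\le\exp\big(2+\mu'+4\sqrt{\mu'B}\big)\oint A.$$

*Proof.* For $|z|=e^{-1/B-s}$, the Poisson kernel $\mathcal P_z$ of the circle is at most $1+2/s$. Since $\ln|X|^2$ is subharmonic, Jensen's inequality gives $|X(z)|^2\le e^{(1+2/s)\mu'}\mathcal P_z[A]$. Averaging over these $z$ yields

$$\|[X]_B\|^2\le e^{2+2sB+(1+2/s)\mu'}\oint A.$$

Take $s=\sqrt{\mu'/B}$. ∎

We now express (5) in this notation. Let $I$ end in iteration $k_1\ge J_0+J$. Read $\ell$ backwards by setting $W_{k,j}=(V_j^*/\pi)^{1/2}\ell_{(k_1-k,j)}$ for $k<J$. Then $X=[G^\top W]_J$ lists the entries of $\Theta^\top\ell$ in the last $J$ iterations, in reverse order.

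The interval $I$ meets at most $B$ iterations. Also $V_t\ge V_j^*$ from iteration $J_0$ on, and $\omega\pi\ge1$. Hence

$$\|(\Theta^\top\ell)_I\|^2\le\|[X]_B\|^2,\qquad\mathrm{Var}\langle\ell,Z\rangle\ge\frac{\|X\|^2}n+\nu\|W\|^2+\mathrm{Var}\langle\ell,v\rangle. \tag{10}$$

### A.5 Proof of Theorem 1

We obtain the three terms separately from Lemma 3.

(Step 1: the overhead $\ln\Lambda$.) Here take $\nu=\frac18$ and $t_*=0$. By causality, $(\Theta^\top\ell)_I=\Theta_I^\top\ell_I$. Lemma 2(b) bounds the squared operator norm of $\mathrm{diag}(\pi/V_t)^{1/2}\Theta_I$ by $e^{4\delta D}$. So (5) holds with $\tau^2=\frac18e^{-4\delta D}$. For $\Lambda\ge C$, Lemma 3 applies with $D=\lfloor\ln\Lambda/(8\delta)\rfloor$.

(Step 2: the statistical term.) The component $\Theta\bar\xi$ gives (5) with $\tau^2=1/n$ and $t_*=0$. Take $D=\lfloor1/(C_0n\epsilon^2)\rfloor$. If this is zero, Step 1 already dominates the statistical term.

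(Step 3: the overhead $\kappa^2\ln^2\Lambda$.) We may assume $\kappa>0$, so that $\delta R\le\ln\Lambda$. Let $\Lambda_1=\theta\Lambda/\Gamma$. Then

$$\kappa^2\ln^2\Lambda\le2\ln_+^2\Lambda_1+2\ln^2\Gamma.$$

If $\ln_+^2\Lambda_1\le C'\ln\Lambda$ for a large absolute constant $C'$, Step 1 suffices. Otherwise $\Lambda_1$ is large, and

$$B=\big\lfloor\ln^2\Lambda_1/(1024\,\delta R)\big\rfloor\ge2.$$

Use Appendix A.4 with $\varepsilon_0=1/n$ and $J=\lceil CRB\ln(nRB/\delta)\rceil$. This satisfies (8) and gives $t_*\le C\delta^{-2}\ln^5(n\Lambda/\delta)$. Lemmas 4 and 5, with $\phi=\ln(1+|X|^2/A)$, and (7) yield

$$\|[X]_B\|^2\le C\theta^{-1}e^{14\sqrt{\delta D}}\big(\|W\|^2+\|X\|^2/n\big).$$

By (10), the noise is masking with $\tau^2=c\,\theta e^{-14\sqrt{\delta D}}/\Gamma$.

The requirement $\tau^2\ge2C_0\delta D/\Lambda$ becomes $\delta D\,e^{14\sqrt{\delta D}}\le c\Lambda_1$. It holds because the left side is at most $e^{16\sqrt{\delta D}}\le\Lambda_1^{1/2}$. Since $\delta D\ge c\ln^2\Lambda_1$, Lemma 3 completes the proof. ∎

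### A.6 Proof of Theorem 2

Steps 1 and 2 above apply here too, so we may assume $\kappa>0$. Let $\iota=p-2m$ and, for a small constant $c_m$, put

$$b=\big\lfloor(c_m\theta\Lambda/\Gamma^{2+\iota})^{1/p}\big\rfloor.$$

Note that $2+\iota\le p$. If $b<2$, then $\Lambda^{\kappa/p}\le C_m\Gamma\le C_m\ln\Lambda$, and Step 1 above suffices.

Otherwise let $h=\lceil1/(\delta R)\rceil$ and $B=hb$. Since $\Gamma/2\le\delta Rh\le\Gamma$,

$$c_m\Lambda^{\kappa/p}\le\delta D\le\Gamma b. \tag{11}$$

Use Appendix A.4 with $\varepsilon_0=c_m\theta/n$ and $J=\lceil C_mRB\ln(nRB/\delta)\rceil$. Then (8) holds, $J>mB$, and $e^{-2J/B}(4B)^{2m}\le1/n$. Moreover $t_*\le C_m\delta^{-2}\sqrt\Lambda\ln^4(n\Lambda/\delta)$.

(Step 1: moving the poles.) Let $s=1/B$, and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $A_1$. Put $\hat\lambda_l=\lambda_l$ if $|\lambda_l|\le e^s$, and $\hat\lambda_l=e^{2s}/\bar\lambda_l$ otherwise. Define the real rational function

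$$\mathcal M(z)=\prod_{l=1}^m\frac{1-\lambda_lz}{\max\{1,e^{-s}|\lambda_l|\}\,(e^{2s}-\hat\lambda_lz)}=\frac{a(z)}{\prod_l(1-\beta_lz)},\qquad\beta_l=e^{-2s}\hat\lambda_l.$$

Here $|\beta_l|\le e^{-s}$ and $\|a\|_{\ell^1}\le2^m$, so $|\mathcal M|\le(4B)^m$ on the unit circle. Also, $aG$ is a polynomial of degree at most $m$.

On $|z|=e^{-s}$, the $l$-th factor has modulus $|1-\hat\lambda_lz|/|e^{2s}-\hat\lambda_lz|$, with $|\hat\lambda_lz|\le1$. Thus $|\mathcal M|\le1$ there, and $\oint\ln|\mathcal M|^{-2}=4m/B$.

Let $\Phi=\mathcal MG$. Apply Lemma 5 with $A=|\mathcal MX|^2$ and $\phi=\ln|\mathcal M|^{-2}$. We have $[\mathcal MX]_J=[\Phi^\top W]_J$. The terms of degree at least $J$ contribute at most $e^{-2J/B}(4B)^{2m}\|X\|^2$ to $\oint A$. Therefore

$$\|[X]_B\|^2\le C_m\big(\|[\Phi^\top W]_J\|^2+\|X\|^2/n\big). \tag{12}$$

(Step 2: the first coefficients.) Let $\Phi_j$ and $G_j$ denote rows. We claim

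$$\|[\Phi_j]_{mh+1}\|^2\le C_m\delta/\theta. \tag{13}$$

Suppose first that $\delta R\le1$, and let $t$ be message $j$ of iteration $mh$. The posterior precision of $\xi$ before step $t$ is at least $\mathbb I$. By Lemma 2(b), its determinant, and hence its largest eigenvalue, is at most $e^{(mh+1)\rho}\le C_m$. So $\mathrm{Var}((\Theta\xi)_t)\le C_mV_t\le C_mV_j^*$. This says that $\|[G_j]_{mh+1}\|^2\le C_m\pi$. Since $|\mathcal M|\le1$ on $|z|=e^{-s}$, multiplication by $\mathcal M$ increases this truncated norm by at most $e^{smh}\le e^m$.

Suppose next that $\delta R>1$, so $h=1$. Apply the second part of Lemma 4 to row $j$. Take the test polynomial whose $j$-th entry is $a$ and whose other entries vanish. Its image is $\tilde X=\sqrt{2/\pi}\,(aG_j)^\top$, of degree at most $m$. The lemma and (7) give

$$\exp\oint\ln|\tilde X|^2\le C\theta^{-1}\big(C_m+\varepsilon_0\|\tilde X\|^2\big).$$

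By the Fejér–Riesz theorem, $|\tilde X|$ agrees on the circle with the modulus of a scalar polynomial of degree at most $m$. The maximum modulus of such a polynomial is at most $2^m$ times its geometric mean. Hence $\|\tilde X\|^2\le C_m\exp\oint\ln|\tilde X|^2$. Our choice of $\varepsilon_0$ now gives $\|\tilde X\|^2\le C_m/\theta$. Since $\Phi_j^\top=\sqrt{\pi/2}\,\tilde X/\prod_l(1-\beta_lz)$, claim (13) follows.

(Step 3: all coefficients.) Let $\mathsf S$ be the forward shift. The coefficients $\Phi_{j,k}$, $k\ge1$, are annihilated by $\prod_l(\mathsf S-\beta_l)$. So the blocks $y_i=(\Phi_{j,ih+1},\dots,\Phi_{j,ih+h})$, $i\ge0$, are annihilated by $\prod_l(\mathsf S-\beta_l^h)$.

For any sequence $y$ and any $|\beta|\le e^{-1/b}$, solving the first-order recursion gives

$$\|y\|_{\ell^2}\le\sqrt{2b}\,|y_0|+2b\|(\mathsf S-\beta)y\|_{\ell^2},\qquad\|y\|_{\ell^1}\le2b\big(|y_0|+\|(\mathsf S-\beta)y\|_{\ell^1}\big).$$

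Apply these $m$ times. Each initial term is at most $2^m\max_{i<m}|y_i|$, which (13) controls. We obtain

$$\|\Phi_j\|^2\le C_m\frac\delta\theta\,b^{2m-1},\qquad\|\Phi_j\|_{\ell^1}^2\le C_m\frac{\delta h}\theta\,b^{2m}. \tag{14}$$

(Step 4: masking.) In the unbiased case, Young's convolution inequality and (14) give

$$\|\Phi^\top W\|^2\le\sum_j\|\Phi_j\|_{\ell^1}^2\,\|W\|^2\le C_m\Gamma\theta^{-1}b^{2m}\|W\|^2.$$

By (10) and (12), the noise is masking with $\tau^2=c_m\theta/(\Gamma^2b^{2m})$.

In the contractive case, let $\zeta_k\in\mathbb R^R$ be i.i.d. standard normal from iteration $J_0$ on, and zero before. Set

$$v=\tau_1\,\mathrm{diag}(V_j^*/\pi)^{1/2}\,\Phi\zeta,\qquad\tau_1^2=c_m\nu\theta/b^{2m-1}.$$

By (14), $\tau_1^2\|\Phi_j\|^2\le\nu\delta$, which implies (4). Moreover $\mathrm{Var}\langle\ell,v\rangle\ge\tau_1^2\|[\Phi^\top W]_J\|^2$. By (10) and (12), the noise is masking with $\tau^2=c_m\theta/(\Gamma b^{2m-1})$.

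In both cases $\tau^2=c_m\theta/(\Gamma^{1+\iota}b^{p-1})$. By (11), the requirement $\tau^2\ge2C_0\delta D/\Lambda$ holds when the constant in the definition of $b$ is small enough. Lemma 3 and (11) finish the proof. ∎

## Appendix B. Convergence of Algorithm 1

We use the notation of Section 4. For a random sequence $X$, let $\mathcal E(X)=\frac1N\sum_{k<N}\mathbb E\|X_k\|^2$. A stable causal filter $F$ satisfies $\mathcal E(FX)\le\|F\|_\infty^2\mathcal E(X)$, with norms taken on the unit circle. If $X$ is a martingale difference sequence, $\|F\|_2$ may replace $\|F\|_\infty$. Bars denote averages over workers.

Let $\xi_i=\hat g_i-\nabla f_i(x)$, so that $\mathcal E(\xi_i)\le\sigma^2/R$. Assume

$$\varrho:=\frac{2m}{\eta B}=\frac{32m^2}{\alpha B}\le1,$$

and put $\mathcal Y=(L\gamma B)^2\mathcal E(y)+B\Delta L/N$.

(Step 1: filter bounds.) We have $\|\mu_a\|_\infty\le1$, $\|\mu_a\|_2^2\le a$, $\|(1-z)\mu_a\|_\infty\le2a$ and $\|q\|_\infty\le1+\eta$. Hence $\|H\|_\infty\le1+\alpha/8$. Since $c_i=q\hat g_i-(1-z)q^me_i$,

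$$y=M\big(\nabla f(x)+\bar\xi\big)-Q\bar e,\qquad Q=M(1-z)q^{m-1},\qquad|Q|\le\eta\varrho^m|\mu_{1/B}|. \tag{15}$$

(Step 2: downlink and lag.) By (3), $\mathcal E(\hat x-x)^{1/2}\le\sqrt\theta\,\big(\mathcal E(\hat x-x)^{1/2}+\gamma\mathcal E(y)^{1/2}\big)$. Thus

$$L^2\mathcal E(\hat x-x)\le4L^2\gamma^2\mathcal E(y)/\alpha^2\le\mathcal Y.$$

Each $F\in\{M,z\mu_\eta\}$ has nonnegative coefficients that sum to $1$, with mean delay at most $2B$. So the coefficients of $(1-F)/(1-z)$ lie in $[0,1]$ and sum to at most $2B$. The sequence $(1-z)\nabla f_i(\hat x)$ starts with $\nabla f_i(0)$, and its later terms have norm at most $L\gamma\|y_{k-1}\|$. Therefore

$$\mathcal E\big((1-F)\nabla f_i(\hat x)\big)\le4B\|\nabla f_i(0)\|^2/N+8(L\gamma B)^2\mathcal E(y).$$

Combining these bounds,

$$\mathcal E\big(M\nabla f(x)-\nabla f(\hat x)\big)+\frac1n\sum_i\mathcal E\big(q\nabla f_i(x)\big)\le C\mathcal Y. \tag{16}$$

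(Step 3: compressor inputs.) Write $u_i=\xi_i+a_i+He_i$, where $a_i=q\nabla f_i(x)-z\mu_\eta\xi_i$. The terms $a_i$ and $He_i$ are determined before the current gradient noise is drawn. Young's inequality and (3) give

$$\mathcal E(u_i)\le\frac{\sigma^2}R+\frac5\alpha\mathcal E(a_i)+\Big(1+\frac\alpha4\Big)\Big(1+\frac\alpha8\Big)^2(1-\alpha)\,\mathcal E(u_i).$$

The last coefficient is at most $1-\alpha/3$. Using (16) and $\alpha\le\delta R$,

$$\frac1n\sum_i\mathcal E(u_i)\le\frac C{\alpha^2}\big(\delta\sigma^2+\mathcal Y\big). \tag{17}$$

(Step 4: filtered error.) We claim

$$\mathcal E(Q\bar e)\le C\big(\theta\varrho^p\delta\sigma^2+\mathcal Y\big). \tag{18}$$

For contractive compressors, this follows from (3), (15) and (17).

For unbiased compressors, (3) gives $e_i=\theta u_i+w_i$, where $w_i$ is a martingale difference sequence with $\mathcal E(w_i)\le\theta\alpha\,\mathcal E(u_i)$. Since $\theta\|H\|_\infty\le1-\alpha/2$,

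$$Q\bar e=\frac Q{1-\theta H}\big(\theta q\nabla f(x)+\theta q\bar\xi+\bar w\big),\qquad\Big|\frac Q{1-\theta H}\Big|\le\varrho^m|\mu_{1/B}|.$$

The first term contributes at most $C\mathcal Y$, by (16). The other two are filtered martingale differences. By (17), they contribute at most $C\theta\varrho^{2m}(\delta\sigma^2+\mathcal Y)/(\alpha B)$. Since $1/(\alpha B)\le\varrho$, claim (18) follows.

(Step 5: descent.) For $\gamma\le1/(2L)$, smoothness gives

$$f(\hat x_{k+1})\le f(\hat x_k)-\frac\gamma2\|\nabla f(\hat x_k)\|^2-\frac\gamma4\|y_k\|^2+\frac\gamma2\|y_k-\nabla f(\hat x_k)\|^2.$$

Sum over $k$, and use (15), (16), (18) and $\mathcal E(M\bar\xi)\le\sigma^2/(nRB)$. With $\gamma=c/(LB)$ for small $c$, the terms in $\mathcal E(y)$ are absorbed. This leaves

$$\mathcal E\big(\nabla f(\hat x)\big)\le C\Big(\frac{B\Delta L}N+\frac{\sigma^2}{nRB}+\theta\varrho^p\delta\sigma^2\Big).$$

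For a large absolute constant $C'$, choose

$$B=C'\Big(\frac{\sigma^2}{nR\epsilon^2}+\frac{m^2\Lambda^{\kappa/p}}\alpha\Big),\qquad N=\Big\lceil\frac{C'B\Delta L}{\epsilon^2}\Big\rceil.$$

Then $\varrho\le1$, and the bound is at most $\epsilon^2$. Finally, $\theta\le1/(1+\delta R)$ gives $R/\alpha\le(1+\delta R)/\delta$, which yields the stated bound on $T=NR$. ∎
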